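# Beyond Compatible Actors: The Oracle Complexity of Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a pessimistic critic are needed to find an $\varepsilon$-good policy in offline reinforcement learning (RL). The actor updates analyzed by Li, Zhang and Jiang (2026) use order $\varepsilon^{-2}$ calls, even when a log-linear actor is exactly compatible with a $d$-dimensional linear critic. We show that the optimal count for such actors is $\varepsilon^{-1\pm o(1)}$ when $d$ is of order $\log^5(1/\varepsilon)$. The lower bound applies to every update rule and disappears when the comparator's state distribution is known, so contextual coupling remains costly under exact compatibility. We then construct an actor that is greedy for a randomly perturbed linear score and needs only $O(d^3\log^4(d/\varepsilon))$ calls, with no knowledge of that distribution. The compatible parameterization is therefore exponentially suboptimal.

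## 1 Introduction

Pessimistic actor-critic methods divide offline RL into two tasks. A critic evaluates the current policy conservatively, and an actor uses the evaluation to propose another policy (Xie et al., 2021; Zanette et al., 2021). Each evaluation solves an optimization problem over the dataset, so the number of critic calls is a basic measure of cost.

Li, Zhang and Jiang (2026), henceforth LZJ, isolate the actor by treating the critic as an oracle. They identify *contextual coupling*: a shared parameter forces trade-offs between states, and the correct trade-off depends on the comparator's unknown state distribution. Their least-squares and distributionally robust updates, LSPU and DRPU, address it through compatible function approximation (CFA). After $K$ calls, their regret bounds take the form

$$O(K^{-1/2})+\text{incompatibility bias}+\text{statistical error}.$$

The bias is zero when a log-linear actor shares its features with a linear critic. In that case the actor has only $d$ parameters to find, and one might hope to replace the first term by the geometric rate of a cutting-plane method. We determine how far this term can be improved. There are three contributions.

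- **A lower bound under exact compatibility.** Every log-linear actor can be forced to have suboptimality $\Omega(1/(K\log^9K))$, with two actions and $d=O(\log^5K)$ (Section 4). Knowing the comparator's state distribution restores a geometric rate (Section 3).
- **A matching exponent.** In polylogarithmic dimension, some log-linear actor attains error $K^{-1+o(1)}$ (Section 4).
- **An exponentially faster actor.** Perturbed greedy policies with a learned covariance need $O(d^3\log^4(d/\varepsilon))$ calls. This count involves no coverage coefficient, initial KL divergence or number of actions (Section 5).

Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Preliminary

**Markov Decision Processes.** Consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with finite but arbitrarily large $\mathcal S$ and $\mathcal A$. We write $J(\pi)$ for the discounted return, $d^\pi$ for the normalized discounted occupancy and $\mathcal T^\pi$ for the Bellman operator. Let $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$ and $J_f(\pi)=\mathbb E_{s\sim d_0}f(s,\pi)$.

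**Offline RL.** The goal is to compete with a comparator $\pi_{\rm cp}$. We use the oracle of LZJ (their Assumption 2), specialized to known features with $\|\phi(s,a)\|\le1$.

**Assumption 1 (Linear Pessimistic Oracle).** On query $\pi_k$, the oracle returns $f_k(s,a)=c_k(s)+w_k^\top\phi(s,a)$, with $w_k\in\mathbb R^d$ and $\|w_k\|\le1$, such that

$$J_{f_k}(\pi_k)-J(\pi_k)\le\frac{\epsilon_r}{1-\gamma},\qquad \mathbb E_{d^{\pi_{\rm cp}}}[\mathcal T^{\pi_k}f_k-f_k]\le\epsilon_b.$$

Any valid reply may be given in any round, as the regret analyses of LZJ allow. A bound $\|w_k\|\le B$ would multiply the actor error in our upper bounds by $B$.

**Compatibility.** The log-linear class $\Pi_\theta$ consists of the policies $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$. The critic's advantage is

$$A_k(s,a)=w_k^\top\big(\phi(s,a)-\phi(s,\pi_k)\big).$$

For $\pi_k\in\Pi_\theta$, this equals $w_k^\top\nabla\log\pi_k(a|s)$, so the CFA error vanishes.

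LZJ measure the coverage of the actor's data distribution $d^D$ in two ways. Density coverage is $\mathsf C=\|d^{\pi_{\rm cp}}/d^D\|_\infty$. For the compatible case they use feature coverage, which we take uniformly over $\theta$:

$$\mathsf C_{\rm feat}=\sup_\theta\ \mathbb E_{d^{\pi_{\rm cp}}}[\psi_\theta]^\top\,\mathbb E_{d^D}[\psi_\theta\psi_\theta^\top]^{-1}\,\mathbb E_{d^{\pi_{\rm cp}}}[\psi_\theta],\qquad\psi_\theta=\nabla\log\pi_\theta.$$

**Math notation.** Unmarked vector norms are Euclidean. We write $x_+=\max\{x,0\}$, $\sigma(x)=1/(1+e^{-x})$ and $\operatorname{sym}M=(M+M^\top)/2$. The probability simplex on $n$ points is $\Delta_n$.

## 3 Actor Updates as Cutting Planes

LZJ output the uniform mixture of their iterates. We allow the actor to choose weights $\lambda\in\Delta_K$ after its last call. For the corresponding trajectory-level mixture $\hat\pi$, their performance decomposition (LZJ, Section 3) gives

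$$J(\pi_{\rm cp})-J(\hat\pi)\le\frac{\mathrm{Reg}_\lambda+\epsilon_r+\epsilon_b}{1-\gamma},\qquad \mathrm{Reg}_\lambda:=\sum_k\lambda_k\,\mathbb E_{d^{\pi_{\rm cp}}}[A_k].\tag{1}$$

If $d_0$ is known, the single iterate maximizing $J_{f_k}(\pi_k)$ obeys the same bound. Indeed, the decomposition also gives $J(\pi_{\rm cp})\le J_{f_k}(\pi_k)+(\mathbb E_{d^{\pi_{\rm cp}}}[A_k]+\epsilon_b)/(1-\gamma)$ for every $k$.

Our weights come from the following standard property of the center-of-gravity method.

**Lemma 1 (Cutting-Plane Certificate).** *Let $\mathcal Z$ be a nonempty compact convex set of dimension at most $D$, where $D\ge1$. In round $k$, select the centroid $z_k$ of*

$$\mathcal Z_k=\{z\in\mathcal Z:\ell_j(z)\ge0\text{ for all }j<k\},$$

*and receive an affine function $\ell_k$ with $\ell_k(z_k)=0$ and $|\ell_k|\le\Lambda$ on $\mathcal Z$. Each $z_k$ lies in the relative interior of $\mathcal Z$. After $n=\lceil3D\log(1+\Lambda/\delta)\rceil$ rounds, some $\mu\in\Delta_n$ satisfies $\sum_k\mu_k\ell_k\le\delta$ on $\mathcal Z$.*

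**Proposition 2 (Known State Distribution).** *If the state marginal of $d^{\pi_{\rm cp}}$ is known, then $\lceil3d\log(1+2/\varepsilon)\rceil$ queries in $\Pi_\theta$ suffice for $\mathrm{Reg}_\lambda\le\varepsilon$.*

Each reply cuts the set of possible comparator feature means. The state distribution is needed to convert the next candidate mean into a parameter $\theta$.

## 4 Contextual Coupling under Exact Compatibility

Without that distribution, the actor cannot make this conversion. To see what information remains, consider the behavior-cloning loss under a state-action distribution $\nu$:

$$\Phi_\nu(\theta)=\mathbb E_\nu[-\log\pi_\theta(a|s)],\qquad\mathbb E_\nu[A_k]=-w_k^\top\nabla\Phi_\nu(\theta_k).\tag{2}$$

A reply with positive regret is a descent direction of an unknown convex function. Unlike a gradient, it need not identify a halfspace containing the minimizer.

**Definition 1 (Log-Linear Actor).** A log-linear actor is any randomized algorithm that knows $\phi$ and $d^D$, adaptively queries policies in $\Pi_\theta$, and outputs a mixture of policies in $\Pi_\theta$. Its only other information about the environment is the oracle's replies.

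There is no restriction on computation, step sizes or parameter norms. The definition includes state-wise mirror descent from the uniform policy and every local update of LZJ on $\Pi_\theta$.

**Theorem 3 (Hardness for Compatible Actors).** *For every $K\ge2$, there are two-action features of dimension $d=O(\log^5K)$ and a full-support distribution $d^D$ with the following property. For every log-linear actor making $K$ calls, there are a contextual bandit and an oracle satisfying Assumption 1 with $\epsilon_r=\epsilon_b=0$ such that*

$$J(\pi_{\rm cp})-\mathbb E J(\hat\pi)=\Omega\!\left(\frac1{K\log^9K}\right).$$

*The reward is affine in $\phi$, the comparator is optimal, and $\mathsf C_{\rm feat}\le48d$.*

**The construction.** We hide a path of $\Theta(K)$ steps in parameter space. One state rewards progress along the path, and many others penalize departures from it. Each reply points to the next path point. The path bends randomly at every dyadic scale, so earlier replies do not let the actor skip ahead. A tree structure fits all the bends into polylogarithmic dimension.

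As in LZJ's bandit construction, $d_0$ is unknown in Theorem 3. The density coverage is also large. An exponential separation persists without either feature.

**Proposition 4 (Known Start and Constant Coverage).** *For the same $\phi$ and $d^D$, Theorem 3 holds for MDPs with $\gamma=1/2$ and a known initial state, with lower bound $\Omega(K^{-2}\log^{-14}K)$. If we also require $\mathsf C\le6$, it holds with lower bound $\exp(-O(\log^6K))$.*

**Tightness.** The exponent in Theorem 3 is optimal.

**Theorem 5 (A Matching Log-Linear Actor).** *For every integer $p\ge1$ and $\varepsilon\in(0,1/2]$, a deterministic log-linear actor achieves $\mathrm{Reg}_\lambda\le\varepsilon$ using*

$$O_p\!\left(d^p\log|\mathcal A|\cdot\varepsilon^{-1-1/p}\log(1/\varepsilon)\right)$$

*calls.*

Since $p$ is arbitrary, the optimal number of calls for two actions and the dimension of Theorem 3 is $\varepsilon^{-1\pm o(1)}$.

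## 5 Constructing a Faster Actor

We now change the policy class while keeping the oracle. A softmax policy fixes how a linear score is randomized. Our actor learns the shape of that randomization.

### 5.1 Perturbed Greedy Policy Update

Let $\varphi_d$ be the standard Gaussian density, and let $\operatorname{clip}$ truncate to $[-1,1]$. The policy $\pi_{\theta,\Sigma,u}$ draws $\xi$ from the density $(1+\operatorname{clip}(u^\top\xi))\varphi_d(\xi)$, which integrates to one by symmetry. It then plays

$$\arg\max_a\ (\theta+\Sigma^{1/2}\xi)^\top\phi(s,a).$$

For $u=0$ and isotropic $\Sigma$, these are the perturbed linear policies of Golowich and Moitra (2024).

**Algorithm 1: Perturbed Greedy Policy Update (PGPU).** Set

$$\delta=\frac{\varepsilon^2}{288d},\qquad r=\frac1{2\log(1/\delta)},\qquad\Gamma=\frac{4\sqrt d}{\varepsilon}.$$

Initialize $\theta=0$, $\Sigma=I$ and $t=0$. While $t<\Gamma$, run the following epoch.

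1. **Query.** Apply Lemma 1 with accuracy $\delta$ to the set of positive semidefinite $(d+1)\times(d+1)$ matrices of trace one. At the centroid $Z_k=\begin{pmatrix}c&b^\top\\b&Q\end{pmatrix}$, query $\pi_{\theta,\Sigma,u_k}$ with $u_k=-2r(Q+cI)^{-1}b$. Put $\tilde w_k=\Sigma^{-1/2}w_k$ and cut with
$$\ell_k(Z)=-\langle W_k,Z\rangle,\qquad W_k=\begin{pmatrix}\tilde w_k^\top u_k&r\tilde w_k^\top\\r\tilde w_k&\operatorname{sym}(\tilde w_ku_k^\top)\end{pmatrix}.$$
2. **Aggregate.** With the resulting weights $\mu$, set
$$\bar w=\sum_k\mu_k\tilde w_k,\qquad S=\sum_k\mu_k\operatorname{sym}(\tilde w_ku_k^\top)+2\delta I,\qquad\alpha=\min\Big\{\frac{r^2}{4\operatorname{tr}S},\ \Gamma-t\Big\}.$$
Give each call $k$ of this epoch the output weight $\lambda_k=\alpha\mu_k/\Gamma$.
3. **Update.** Set
$$\theta\leftarrow\theta+\alpha\Sigma^{1/2}\bar w,\qquad\Sigma\leftarrow\Sigma^{1/2}\Big(I+\frac\alpha4S\Big)\Sigma^{1/2},\qquad t\leftarrow t+\alpha.$$

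**Theorem 6 (Main Theorem for PGPU).** *Let $\varepsilon\in(0,1/2]$. For any adaptively chosen replies with $\|w_k\|\le1$, PGPU stops after $O(d^3\log^4(d/\varepsilon))$ calls, and*

$$\sum_k\lambda_kA_k(s,a)\le\varepsilon\qquad\text{for every }(s,a).$$

*In particular, $\mathrm{Reg}_\lambda\le\varepsilon$ for every comparator.*

The inner loop makes the tilts $u_k$ positively correlated with the replies, up to error $\delta$, in the matrix sense. At every state, the gain from this correlation pays for both moving $\theta$ and enlarging $\Sigma$. Every epoch except possibly the last multiplies $\det\Sigma$ by at least $1+r^2/16$, while $\operatorname{tr}\Sigma$ stays polynomially bounded. Hence there are few epochs.

### 5.2 Comparison with Compatible Updates

**Exponential separation.** At the accuracies in Theorem 3 and Proposition 4, log-linear actors need more than $K=2^{\Omega(d^{1/5})}$ calls. PGPU needs $\operatorname{poly}(d)$ calls.

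**General critics.** Theorem 6 uses only the norm bound on the replies. For a nonlinear critic, choose any $v_k$ with $\|v_k\|\le B_L$, for example by regression, and pass $v_k/B_L$ to PGPU. Then

$$\mathrm{Reg}_\lambda\le B_L\varepsilon+\sum_k\lambda_k\,\mathbb E_{d^{\pi_{\rm cp}}}\!\left[f_k(s,a)-f_k(s,\pi_k)-v_k^\top\big(\phi(s,a)-\phi(s,\pi_k)\big)\right].$$

This has the form of LZJ's regret decomposition for log-linear policies, with their $K^{-1/2}$ term replaced by $d\exp(-\Omega((K/d^3)^{1/4}))$.

**Computation.** PGPU manipulates only matrices of order at most $d+1$, and each decision requires one linear maximization over actions. Exact centroids are expensive. The usual ellipsoid variant of Lemma 1 avoids them at a polynomial cost in $d$. Our theorems count critic calls and do not track numerical precision.

## 6 Conclusion

Compatibility removes the bias caused by contextual coupling, but an exponential cost in critic calls remains. The best log-linear actor improves the exponent of $1/\varepsilon$ from two to one, and a learned perturbation makes the dependence polylogarithmic.

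The lower bound concerns the oracle model. It does not constrain methods that inspect the critic's dataset or exploit a particular critic implementation. We establish the sharp exponent under feature coverage. Under constant density coverage we prove the separation but do not determine the optimal log-linear rate. The best dependence on $d$ in Theorem 6 is also open.

## A Related Work

The oracle model and the notion of contextual coupling come from LZJ. Their hardness results rely on an incompatible actor, and so do not address our setting. The pessimistic methods of Xie et al. (2021), Zanette et al. (2021), Cheng et al. (2022) and Golowich and Moitra (2024) use no-regret actors with polynomially many calls in $1/\varepsilon$. Linear convergence results for natural policy gradient, such as Yuan et al. (2023), assume accurate critics and bounded distribution mismatch. Assumption 1 provides neither.

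Golowich and Moitra (2024) are closest to our algorithm. They use perturbed linear policies with a fixed isotropic covariance. Our smoothed potential follows their work and Abernethy et al. (2014). Extracting weights from cuts follows Nemirovski et al. (2010). Our inner loop is an instance of the ellipsoid-against-hope principle of Papadimitriou and Roughgarden (2008), close to its use for linear deviations by Zhang et al. (2025). That principle controls a finite-dimensional family of tests. Our covariance update extends the control to all states at once, using a volume argument in the spirit of Dunagan and Vempala (2004).

Proposition 2 is a cutting-plane form of feature matching (Abbeel and Ng, 2004). Simultaneous guarantees for all decision problems also appear in U-calibration (Kleinberg et al., 2023; Frongillo et al., 2026), where rounds have equal weight.

The lower bound borrows the idea of a hidden path from fixed-point complexity (Hirsch et al., 1989). It also uses the gradual disclosure of random directions familiar from first-order lower bounds (e.g., Woodworth and Srebro, 2017), where the dimension exceeds the number of queries. We reduce the dimension using the dyadic factorization of prefix sums, as in Dwork et al. (2010).

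## B Omitted Details for Section 3

**Proof of Lemma 1.** Measure volumes in the affine hull of $\mathcal Z$. A cut through an interior point preserves nonempty interior, which proves the first claim. If some $\ell_k$ vanishes on $\mathcal Z$, put all the weight on it.

Otherwise, apply Grünbaum's (1960) theorem: each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. With $\tau=\delta/(\delta+\Lambda)$, this gives

$$\operatorname{vol}\mathcal Z_{n+1}<e^{-n/3}\operatorname{vol}\mathcal Z\le\tau^D\operatorname{vol}\mathcal Z.$$

If some $z\in\mathcal Z$ had $\ell_k(z)>\delta$ for all $k$, then $(1-\tau)z+\tau\mathcal Z\subseteq\mathcal Z_{n+1}$, a contradiction. Thus $\max_z\min_k\ell_k(z)\le\delta$, and the minimax theorem supplies $\mu$. ∎

**Proof of Proposition 2.** Let $\rho$ be the known marginal, and let $\mathcal Z$ be the set of means $\mathbb E_\rho\phi(s,\pi)$ over all policies. For $z$ in its relative interior, the function

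$$\theta\mapsto\mathbb E_\rho\log\sum_a e^{\theta^\top\phi(s,a)}-\theta^\top z$$

is constant along directions orthogonal to $\mathcal Z-z$ and coercive on the span of $\mathcal Z-z$. It therefore has a minimizer, which satisfies $\mathbb E_\rho\phi(s,\pi_\theta)=z$.

Query this policy at each centroid $z_k$, and apply Lemma 1 with $\ell_k(z)=w_k^\top(z-z_k)$, $\Lambda=2$ and $\delta=\varepsilon$. At the comparator's feature mean, $\ell_k$ equals $\mathbb E_{d^{\pi_{\rm cp}}}[A_k]$. ∎

## C Omitted Details for Section 4

### C.1 The Hard Instance

Set

$$L=\lceil\log_2(2K+2)\rceil,\qquad N=2^L,\qquad m=1024L^5,\qquad d=m+2,$$

$$\eta=\frac1{8L},\qquad\omega=\frac1{8mN},\qquad\kappa=\frac{2^{-16}}{L\sqrt d}.$$

**The path.** For each dyadic interval $I\subset\{1,\dots,N\}$ of length at most $N/2$, draw $u_I$ uniformly and independently from $\{\pm1\}^m$. For $0\le j<N$, let $\mathcal D_j$ be the partition of $\{j+1,\dots,N\}$ into maximal such intervals, so that $|\mathcal D_j|\le L$. Define

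$$v_i=\sum_{I\ni i}u_I,\qquad U_j=\frac1m\sum_{I\in\mathcal D_j}u_I,\qquad y_k=\frac1N\sum_{i\le k}v_i,\qquad P_k=\Big(1,\frac kN,y_k\Big).$$

Then $\|v_i\|_\infty\le L$, and **$U_j$ is independent of $(v_1,\dots,v_j)$**.

Call the draw *regular* if $|\langle u_I,u_{I'}\rangle|\le m/(8L^2)$ whenever $I\ne I'$. By Hoeffding's inequality, regularity fails with probability at most $4N^2e^{-8L}<1/4$.

Let $\xi$ range over the $2m$ signed coordinate vectors of $\mathbb R^m$. The expansion of $\langle U_j,v_i\rangle$ has at most $L^2$ cross terms. It has one diagonal term if $i>j$, and none otherwise. Hence, for a regular draw,

$$\big|\langle\eta\xi-U_j,v_i\rangle+\mathbf 1\{i>j\}\big|\le\tfrac14.\tag{3}$$

**The states.** States are linear forms $g$ in $\theta=(t,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$. The hidden state distribution $\nu$ is as follows, with masses added if forms coincide.

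| State | $g(t,z,y)$ | Mass |
|---|---|---|
| wall $(j,\xi)$, $0\le j<N$ | $\frac12\big(z-t\frac{j+1/4}N\big)+\langle\eta\xi-U_j,\ y-ty_j\rangle$ | $\omega$ |
| goal | $\frac34t-z$ | $\omega/8$ |
| anchor | $-8\omega t$ | $\frac34-\frac\omega8$ |

The walls have total mass $1/4$. Summing (3) over the indices between $j$ and $k$ gives

$$g_{j,\xi}(P_k)\le-\frac1{8N}-\frac{|k-j|}{4N}\quad(0\le k\le N),\qquad g_{j,\xi}(P_N)\ge-1.\tag{4}$$

Thus $g(P_N)\in[-1,0)$ throughout the support of $\nu$. By (3), a wall's $t$-coefficient has absolute value at most one. Its $y$-coefficient has norm at most $\eta+L/\sqrt m\le1$. So all these forms have norm at most two.

Let $\mathcal S$ contain every form arising from a regular draw, the $d$ coordinate forms and the zero form. Put $\mathcal A=\{0,1\}$ and $\phi(g,a)=ag/2$. Writing a queried parameter as $2\theta$, its policy plays action 1 with probability $\sigma(g(\theta))$.

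**The data.** Let $d^D$ have uniform actions. Its state marginal is an equal mixture of the zero form, a uniform coordinate form and a uniform element of $\mathcal S$. Neither $\phi$ nor $d^D$ depends on the draw. The score $(a-\sigma(g(\theta)))g/2$ has norm at most one, and its second moment under $d^D$ dominates $I/(48d)$. Therefore $\mathsf C_{\rm feat}\le48d$.

**The bandit.** Take $\gamma=0$, $d_0=\nu$ and $R(g,a)=\frac12+a\kappa g(P_N)$. The comparator always plays 0, which is optimal. Define

$$\mathrm{Adv}_\theta(w)=-\mathbb E_{g\sim\nu}[\sigma(g(\theta))\,g(w)].$$

The suboptimality of the policy indexed by $\theta$ is $\kappa\,\mathrm{Adv}_\theta(P_N)$.

### C.2 One Reply Reveals One Step

Fix $j$ with $j+1\le N/2$. For $\theta=(t,z,y)$, let

$$\tau=\max\{t,mN\},\qquad y'=y-\tau y_j,\qquad x=\tau P_{j+1}-\theta.$$

Call $\theta$ *$j$-blind* if $|\langle U_j,y'\rangle|\le\frac\eta2\|y'\|_\infty$. With $e_z=(0,1,0)$ and the convention $0/0=0$, define

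$$w(\theta,j)=\frac1{8\sqrt d}\left(\frac{x}{\|x\|_\infty}-\frac{e_z}{64L}\right).$$

This vector has norm at most $1/4$ and depends only on $\theta$ and $v_1,\dots,v_{j+1}$.

**Lemma 7 (Blind Queries).** *For a regular draw and a $j$-blind $\theta$,*

$$\mathrm{Adv}_\theta(w(\theta,j))\ge\kappa\max\{\omega,\mathrm{Adv}_\theta(P_N)\},\qquad\mathrm{Adv}_\theta(P_N)\ge\omega/64.$$

**Proof.** Put

$$h=\tau/N\ge m,\qquad\delta=\tau-t\ge0,\qquad\alpha=z-h(j+1),\qquad\beta=\|y'\|_\infty.$$

Then $x=(\delta,-\alpha,hv_{j+1}-y')$. Set

$$X=\delta+|\alpha|+\tfrac12h+\eta\beta,\qquad Y=\alpha+\tfrac34h+\eta\beta,$$

so that $\|x\|_\infty\le8LX$.

*Step 1: the direction $x$ has positive advantage.* We bound the contribution of each kind of state to $\mathrm{Adv}_\theta(x)$.

Choose $\xi$ with $\langle\xi,y'\rangle=\beta$, and let $g^*=g_{j,\xi}$. Blindness gives $g^*(\tau,z,y)\ge Y/2$, and hence $g^*(\theta)\ge Y/2-\delta$. By (4), every wall satisfies $-g(x)\ge g(\theta)+m/8$. Moreover, $\sigma(q)(q+b)\ge q_+/2-e^{-b}$ for all real $q$ and $b\ge0$. The walls therefore contribute at least

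$$\omega(Y_+/4-\delta/2)-e^{-m/8}.$$

For the goal, let $q=-g(x)=-\alpha-\frac34\delta$. Since $g(P_{j+1})>0$, we have $g(\theta)\ge q$. Its contribution is thus at least

$$\tfrac\omega8\min\{q/2,q\}\ge\tfrac\omega8\big(\min\{-\alpha/2,-\alpha\}-\delta\big).$$

For the anchor, $-g(x)=8\omega\delta$. If $\delta>0$, then $t<mN$ and $\sigma(g(\theta))\ge\sigma(-1)\ge1/4$. Its mass is at least $1/2$, so it contributes at least $\omega\delta$.

Add the three bounds, using $Y_+=Y$ when $\alpha\ge0$ and $Y_+/4\ge Y/32$ when $\alpha<0$. We obtain

$$\mathrm{Adv}_\theta(x)\ge\frac\omega{32}\Big(\delta+|\alpha|+\frac34h+\eta\beta\Big)-e^{-m/8}\ge\frac{\omega X}{32}.$$

The last step uses $\omega h/128\ge1/(1024N)\ge e^{-m/8}$. In particular, $x\ne0$ and $\mathrm{Adv}_\theta(x/\|x\|_\infty)\ge\omega/(256L)$.

*Step 2: the reply dominates the true gap.* Let $W=\omega\sum_{\rm walls}\sigma(g(\theta))$. Then $\mathrm{Adv}_\theta(-e_z)\ge W/2-\omega/8$, so

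$$\mathrm{Adv}_\theta(w(\theta,j))\ge\frac1{8\sqrt d}\Big(\frac\omega{512L}+\frac W{128L}\Big)\ge16\kappa(\omega+W).$$

On the other hand, (4) gives $\mathrm{Adv}_\theta(P_N)\le W+9\omega$. This proves the first claim.

*Step 3: the gap is large.* Every state contributes nonnegatively to $\mathrm{Adv}_\theta(P_N)$. There are three cases.

- If $\delta>0$, the anchor contributes at least $\omega$.
- If $\delta=0$ and $\alpha\le0$, the goal contributes at least $\frac\omega8\cdot\frac12\cdot\frac14$.
- If $\delta=0$ and $\alpha>0$, then $g^*(\theta)>0$ and $g^*(P_N)\le-1/8$, so $g^*$ contributes at least $\omega/16$. ∎

### C.3 Proof of Theorem 3

Consider a scripted run in which query $\theta_k$ receives

$$f_k(g,a)=\tfrac12+a\,g\big(w(\theta_k,k-1)\big).$$

This critic takes values in $[0,1]$ and has the form required by Assumption 1. Let $\theta_{K+1}$ be a sample from the output mixture.

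Fix the actor's random seed, including the randomness of this sample. Then $\theta_k$ depends only on $v_1,\dots,v_{k-1}$. So does the vector $y'$ for $j=k-1$, which is therefore independent of $U_{k-1}$. Conditionally, $\langle U_{k-1},y'\rangle$ is a sum of independent signs whose squared coefficients total at most $L\|y'\|_\infty^2/m$. By Hoeffding's inequality, $\theta_k$ fails to be $(k-1)$-blind with probability at most

$$2\exp\big(-\eta^2m/(8L)\big)=2e^{-2L^2}.$$

Since $Ne^{-2L^2}<1/4$, with probability at least $1/2$ the draw is regular and all $K+1$ parameters are blind.

For each regular draw, define the actual oracle as follows. On call $k$, it gives the scripted reply if the query is $(k-1)$-blind, and returns $Q^{\pi_k}=R$ otherwise. A scripted reply equals $R$ on action 0, so its Bellman error vanishes pointwise on the comparator's support. It is also pessimistic, because Lemma 7 gives

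$$J_{f_k}(\pi_k)=\tfrac12-\mathrm{Adv}_{\theta_k}(w(\theta_k,k-1))\le\tfrac12-\kappa\,\mathrm{Adv}_{\theta_k}(P_N)=J(\pi_k).$$

The oracle therefore always satisfies Assumption 1 with $\epsilon_r=\epsilon_b=0$.

On the event above, the actual and scripted runs coincide, and $\theta_{K+1}$ has suboptimality at least $\kappa\omega/64$. Suboptimality is always nonnegative. Hence some regular draw has expected suboptimality at least $\kappa\omega/128=\Omega(1/(KL^{17/2}))$. ∎

### C.4 Proof of Proposition 4

Fix $\rho\in(0,1]$. Start at the zero form, take $\gamma=1/2$, and draw every next state from $\rho\nu+(1-\rho)\delta_0$, where $\delta_0$ is the point mass at the zero form. Use the reward $\frac12+a\kappa\omega g(P_N)$. Every $Q^\pi$ equals $R$ plus a constant, and

$$J(\pi_{\rm cp})=1,\qquad J(\pi_k)=1-\rho\kappa\omega\,\mathrm{Adv}_{\theta_k}(P_N)\ge1-\rho\kappa\omega.$$

With $w=w(\theta_k,k-1)$, use the scripted reply $f_k(g,a)=1-\rho\kappa\omega+a\,g(w)$. It is pessimistic by the preceding display. For a blind query, Lemma 7 gives

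$$(\mathcal T^{\pi_k}f_k-f_k)(g,0)=\frac\rho2\big(\kappa\omega-\mathrm{Adv}_{\theta_k}(w)\big)\le0.$$

The argument of Appendix C.3 now yields expected suboptimality at least $\rho\kappa\omega^2/128$. Taking $\rho=1$ proves the first claim.

Taking $\rho=1/|\mathcal S|$ gives $\mathsf C\le6$. A wall is determined by $j$, $\xi$, the vector $mU_j\in\{-L,\dots,L\}^m$, and the integer $8LmN\langle\eta\xi-U_j,y_j\rangle$. By (3), this integer has absolute value at most $2LmN$. Thus $\log|\mathcal S|=O(m\log L)=O(L^6)$, proving the second claim. ∎

### C.5 Proof of Theorem 5

For each $\nu\in\Delta(\mathcal S\times\mathcal A)$, the loss $\Phi_\nu$ in (2) is convex and nonnegative. It satisfies $\Phi_\nu(0)=\log|\mathcal A|$ and $\|\nabla\Phi_\nu\|\le2$. Its derivatives of order $p+1$ along unit vectors are averaged joint cumulants of variables bounded by one. They are therefore bounded in terms of $p$ alone.

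The actor works in epochs, starting from $\theta=0$. Let $T_\nu(u)$ be the Taylor polynomial of degree $p-1$ of $u\mapsto\nabla\Phi_\nu(\theta+u)$. For a suitable $r=c_p\varepsilon^{1/p}$, its error on $\|u\|\le r$ is at most $\varepsilon/8$. Define the compact convex set

$$\mathcal N=\{\nu:\Phi_\nu(\theta+u)\ge\Phi_\nu(\theta)-\varepsilon r/8\text{ whenever }\|u\|\le r\}.$$

For $\nu\in\mathcal N$, any minimizer $u_\nu$ of $\Phi_\nu(\theta+u)+\frac\varepsilon4\|u\|$ over this ball is interior. Hence $\|\nabla\Phi_\nu(\theta+u_\nu)\|\le\varepsilon/4$.

If $\mathcal N$ is nonempty, apply Lemma 1 to $\{T_\nu:\nu\in\mathcal N\}$, which has dimension at most $(d+1)^p$, with $\Lambda=5$ and $\delta=\varepsilon/4$. At the centroid $T_{\nu_k}$, query $\theta+u_k$, where $u_k=u_{\nu_k}$, and cut with

$$\ell_k(T)=w_k^\top\big(T_{\nu_k}(u_k)-T(u_k)\big).$$

By (2) and the Taylor bound, $\mathbb E_\nu[A_k]\le\ell_k(T_\nu)+\varepsilon/2$. So after $O_p(d^p\log(1/\varepsilon))$ calls, each $\nu\in\mathcal N$ has $\mathbb E_\nu[A_k]\le3\varepsilon/4$ for some $k$. Consequently, the compact convex set

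$$\mathcal V=\{\nu:\mathbb E_\nu[A_k]\ge\varepsilon\text{ for every call so far, in all epochs}\}$$

is disjoint from $\mathcal N$.

If $\mathcal V$ is empty, the minimax theorem gives $\lambda$ with $\sum_k\lambda_kA_k\le\varepsilon$ pointwise, and the actor stops. Otherwise,

$$\max_{\nu\in\mathcal V}\ \min_{\|u\|\le r}\ [\Phi_\nu(\theta+u)-\Phi_\nu(\theta)]\le-\varepsilon r/8.$$

The objective is linear in $\nu$ and convex in $u$, so a single $u$ achieves this decrease for all $\nu\in\mathcal V$. The actor moves to $\theta+u$ and starts a new epoch.

The sets $\mathcal V$ are nested and the losses are nonnegative. There can therefore be at most $8\log|\mathcal A|/(\varepsilon r)$ moves, which gives the stated bound. ∎

## D Omitted Details for Section 5

### D.1 A Smoothing Lemma

**Lemma 8 (Gaussian Smoothing).** *Let $H$ be convex and $\Lambda$-Lipschitz, and let $G(v)=\mathbb E H(\xi+v)$ with $\xi\sim N(0,I)$. For every $v\neq0$,*

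$$G(v)\le G(0)+\nabla G(0)^\top v+2v^\top\nabla^2G(0)v+4\Lambda\|v\|^2e^{-1/(2\|v\|^2)}.$$

**Proof.** Let $b=\|v\|$. If $b>1$, the first-order remainder is at most $2\Lambda b$, which is smaller than the last term.

Suppose $b\le1$. Put $\hat v=v/b$ and $q(x)=\mathbb EH(x\hat v+\xi_\perp)$, where $\xi_\perp$ is the component of $\xi$ orthogonal to $\hat v$. Then $q''$ is a nonnegative measure of mass at most $2\Lambda$, and

$$\frac{d^2}{d\tau^2}G(\tau\hat v)=\int\varphi_1(x-\tau)\,q''(dx).$$

Let $0\le\tau\le b$. For $x\le1/b$, we have $\varphi_1(x-\tau)\le e\,\varphi_1(x)$. For $x>1/b$, we have $\varphi_1(x-\tau)\le e^{1-1/(2b^2)}$. The second derivative is thus at most

$$e\,\hat v^\top\nabla^2G(0)\hat v+2\Lambda e^{1-1/(2b^2)}.$$

Taylor's theorem completes the proof. ∎

### D.2 Proof of Theorem 6

**Step 1: each epoch is well defined.** Assume inductively that $\Sigma\succeq I$, so that $\|\tilde w_k\|\le1$. By Lemma 1, $Z_k\succ0$, and hence $c>0$ and $Q\succeq bb^\top/c$. For $p=(Q+cI)^{-1}b$,

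$$b^\top p=p^\top Qp+c\|p\|^2\ge\frac{(b^\top p)^2}c+c\|p\|^2\ge2(b^\top p)\|p\|.$$

Since $b^\top p>0$ unless $p=0$, we get $\|p\|\le1/2$ and $\|u_k\|\le r$. It follows that $|\ell_k|\le\|W_k\|_{\rm op}\le2r\le1$. Also,

$$\langle W_k,Z_k\rangle=\tilde w_k^\top\big((Q+cI)u_k+2rb\big)=0.$$

Lemma 1 therefore applies. After $O(d^2\log(1/\delta))$ calls, it yields $\sum_k\mu_kW_k\succeq-\delta I$.

Put $T=\operatorname{tr}S\le r+2d\delta\le1$. The matrix $\sum_k\mu_kW_k+2\delta I$ is positive definite. Its upper-left entry is at most $T$, its off-diagonal block is $r\bar w$, and its lower-right block is $S$. Taking a Schur complement gives

$$S\succ0,\qquad\bar w\bar w^\top\preceq\frac T{r^2}S.\tag{5}$$

In particular, the update preserves $\Sigma\succeq I$.

**Step 2: there are few epochs.** We claim that $\sqrt{\operatorname{tr}\Sigma}\le\sqrt d+t\le2\Gamma$ throughout. If this holds before an update, then $4\Gamma\delta\le1$ gives

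$$\operatorname{tr}(\Sigma S)=\sum_k\mu_kw_k^\top\Sigma^{1/2}u_k+2\delta\operatorname{tr}\Sigma\le2\sqrt{\operatorname{tr}\Sigma}.$$

The update adds $\frac\alpha4\operatorname{tr}(\Sigma S)$ to the trace. It thus increases $\sqrt{\operatorname{tr}\Sigma}$ by at most $\alpha$, proving the claim.

By the AM–GM inequality, $\det\Sigma\le(4\Gamma^2/d)^d=(8/\varepsilon)^{2d}$. Every epoch except possibly the last multiplies $\det\Sigma$ by at least $1+\alpha T/4=1+r^2/16$. There are therefore $O(dr^{-2}\log(8/\varepsilon))$ epochs and $O(d^3\log^4(d/\varepsilon))$ calls. At termination $t=\Gamma$, so the weights $\lambda_k$ sum to one.

**Step 3: the regret in one epoch.** Fix $(s,a)$ and define

$$h(y)=\max_{a'}\ y^\top\big(\phi(s,a')-\phi(s,a)\big),\qquad\Psi=\mathbb E\,h(\theta+\Sigma^{1/2}\xi),\quad\xi\sim N(0,I).$$

The function $h$ is nonnegative, convex and 2-Lipschitz. Almost everywhere, its gradient is the greedy action's feature vector minus $\phi(s,a)$.

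Let $H(\xi)=h(\theta+\Sigma^{1/2}\xi)$. By Step 2, it is $\Lambda$-Lipschitz with $\Lambda=4\Gamma$. For its smoothing $G$, Gaussian integration by parts gives

$$x:=\nabla G(0)=\mathbb E\nabla H(\xi),\qquad M:=\nabla^2G(0)=\mathbb E[\nabla H(\xi)\xi^\top]\succeq0.$$

Moreover, $\operatorname{tr}M\le2\,\mathbb E\|\Sigma^{1/2}\xi\|\le\Lambda$. By the definition of the queried policy,

$$A_k(s,a)=-\mathbb E\big[(1+\operatorname{clip}(u_k^\top\xi))\,\tilde w_k^\top\nabla H(\xi)\big].$$

Here $|\tilde w_k^\top\nabla H|=|w_k^\top\nabla h|\le2$, and $\mathbb E(|u_k^\top\xi|-1)_+\le e^{-1/(2r^2)}\le\delta$. Removing the clipping gives $A_k(s,a)\le-\tilde w_k^\top(x+Mu_k)+2\delta$. Averaging over the epoch,

$$\sum_k\mu_kA_k(s,a)\le-x^\top\bar w-\langle M,S\rangle+2\delta\Lambda+2\delta.\tag{6}$$

**Step 4: the change in potential.** After the update, the potential is $\Psi^+=\mathbb EG(v)$ with $v\sim N(\alpha\bar w,\frac\alpha4S)$. By (5) and $\alpha\le r^2/(4T)$,

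$$\mathbb E[vv^\top]\preceq\frac\alpha2S,\qquad\mathbb E\|v\|^2\le\min\Big\{\frac\alpha2,\frac{r^2}8\Big\}.$$

As a function of a standard Gaussian, $\|v\|$ is $(r/\sqrt8)$-Lipschitz, and its mean is at most $\sqrt r/2$. Gaussian concentration gives $\Pr(\|v\|>\sqrt r)\le e^{-1/r}=\delta^2$. Every Gaussian vector also satisfies $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$. Splitting at $\|v\|=\sqrt r$ and applying Cauchy–Schwarz on the tail, we obtain

$$4\,\mathbb E\big[\|v\|^2e^{-1/(2\|v\|^2)}\big]\le4(1+\sqrt3)\,\delta\,\mathbb E\|v\|^2\le6\alpha\delta.$$

Lemma 8 now yields

$$\Psi^+\le\Psi+\alpha\big(x^\top\bar w+\langle M,S\rangle\big)+6\alpha\delta\Lambda.\tag{7}$$

**Step 5: telescoping.** Combine (6) and (7), and note that $\delta(8\Lambda+2)\le36\Gamma\delta\le\varepsilon/2$. Each epoch then satisfies

$$\alpha\sum_k\mu_kA_k(s,a)\le\Psi-\Psi^++\frac{\alpha\varepsilon}2.$$

The initial potential is $\mathbb Eh(\xi)\le2\sqrt d$, and the final potential is nonnegative. Summing over epochs and dividing by $\Gamma$ gives

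$$\sum_k\lambda_kA_k(s,a)\le\frac{2\sqrt d}\Gamma+\frac\varepsilon2=\varepsilon.$$

The algorithm does not depend on $(s,a)$, so this holds for all pairs simultaneously. ∎
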